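\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bel}{\boldsymbol\ell}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\by}{\mathbf y}
\newcommand{\bq}{\mathbf q}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathrm i}
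\newcommand{\TV}{\mathrm{TV}}

\title{How Many Quantile Peer Effects Can Be Estimated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a quantile peer effect model, the researcher chooses how many quantiles of friends' outcomes affect an agent. I ask how large this number can be. Suppose that the covariate index is bounded and that the errors are only known to be light-tailed and mean independent of the covariates and the network. On every network with $n$ agents and $J$ distinct degrees, once the number of equally spaced levels exceeds a constant times $J\log n$, no estimator does appreciably better in the worst case than ignoring the data. The cause is an exponentially ill-conditioned first stage. In a benchmark design with one effect per friend, the logarithm is sharp up to a $\log\log$ factor. The limit disappears when the errors are i.i.d.\ with an unknown smooth, strictly log-concave density and the covariate is randomly assigned and has no contextual effect. The covariate can then be regressed on the outcomes without simultaneity bias. A sample of size polynomial in the number of levels and the subnetwork size suffices, on any network in which a fixed share of agents have enough friends.
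\end{abstract}

\section{Introduction}

Since \citet{manski}, empirical work on social interactions has mostly summarized an agent's friends by their average outcome, which is instrumented by exogenous characteristics of nearby agents \citep{bdf}. \citet{h25} replaces the average with $K$ quantiles of friends' outcomes, each with its own coefficient. The model stays linear in the parameters, so instrumental variables (IV) still apply. In his application, specification tests find no need for more than four quantile levels. This could mean that peer influence has a simple shape. It could also mean that the data cannot reveal a more detailed one.

In this paper, I study how many quantile effects a sample of $n$ agents can support. Counting parameters suggests a power of $n$. I show that the answer is a logarithm or a power, depending on an assumption that IV estimation never uses: independence of the errors across agents.

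Suppose first that the errors are only known to be mean independent of the covariates and the network, with sub-Gaussian tails, and that the covariate index is bounded. Let the levels be equally spaced, and let $J$ be the number of distinct degrees. On every network, if $K$ exceeds a constant times $J\log n$, there are very different profiles of peer effects that generate almost the same distribution of the entire sample (Theorem \ref{thm:main}). The bound applies to every estimator and test. It survives if the effects are known to be nonnegative with a known sum, and it does not rest on a failure of identification. In a benchmark design with a normal covariate, one effect per friend, and subnetworks of size proportional to $K$, the effects are identified, but the required number of subnetworks lies between $e^{cK}$ and $e^{CK\log K}$ for constants $c$ and $C$ (Proposition \ref{prop:sharp}).

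The reason is that covariates move friends' outcomes while the errors reshuffle their ranks. The expected outcome of the $r$-th ranked friend is therefore a very smooth function of $r$. With normal noise and bounded means, it is exponentially close to a polynomial over the central ranks. Exogenous instruments, however numerous, see only the first few moments of the profile of peer effects over those ranks.

Suppose next that the errors are i.i.d.\ with an unknown smooth, strictly log-concave density, and that the covariate is randomly assigned and has no contextual effect. Equilibrium outcomes then reveal nothing about an agent's covariate beyond what her own type reveals. Hence a regression of the covariate on own and peer outcomes is free of simultaneity bias, whatever the network. I use this fact to build an estimator whose sample requirement is polynomial in $K$ and the subnetwork size, provided a fixed share of agents have enough friends (Theorem \ref{thm:rank}). With a normal covariate and normal errors, ordinary least squares (OLS) can be used instead. It allows subnetwork fixed effects and gives exact tests (Proposition \ref{prop:ols}).

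These results relate to work on weak identification in the linear-in-means model, which traces the problem to the density of the network \citep{hayes,canen}. Here it comes from the number of levels and arises for any pattern of links. Logarithmic rates are familiar from deconvolution and severely ill-posed nonparametric IV \citep{carroll,chen}, and I use the same kind of Fourier and two-point arguments. In those problems the degree of ill-posedness is assumed or read off a convolution kernel. Here it must be derived for order statistics of non-identical variables that are determined in equilibrium. The idea that restrictions on error dependence carry information about peer effects appears in \citet{lee} and \citet{graham}. Reverse regression is an old device \citep{goldberger}, and its use here resembles the equal-selection condition of \citet{aet}. The rank criterion comes from \citet{han} and \citet{cs}.

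The nearest papers are \citet{h25} and \citet{hhs}. They estimate a fixed number of effects under a high-level rank condition, and they attribute the difficulty of saturated models to their many parameters. \citet{wang} estimate a single unknown quantile level and let degrees grow. To my knowledge, no earlier work bounds the number of estimable quantile effects or gives an estimator with a polynomial guarantee. My results are consistent with the fixed-$K$ asymptotics of these papers. The constants are not optimized, and I draw no conclusion about any particular empirical estimate.

Section \ref{sec:model} sets out the model. Section \ref{sec:exo} establishes the limit under exogeneity, and Section \ref{sec:ind} shows how independence removes it. Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Quantile Peer Effects}\label{sec:model}

There are $n\ge4$ agents, divided into $S$ unconnected subnetworks. The network $\bG$ is directed and unweighted, with no self-links. Agent $i$ names $d_i$ friends, whose ordered outcomes are $y_{i,(1)}\le\dots\le y_{i,(d_i)}$. I call $d_i$ her degree and write $J\ge1$ for the number of distinct positive degrees.

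The $K\ge2$ quantile levels are $\tau_k=(k-1)/(K-1)$. The vector $\bq_i(\by)\in\R^K$ collects the linearly interpolated (Type 7) quantiles of the outcomes of $i$'s friends, and is zero if $d_i=0$. Thus, for every $\bl\in\R^K$,
\begin{equation}\label{eq:w}
\bl'\bq_i(\by)=\sum_{r=1}^{d_i}w^{d_i}_r(\bl)\,y_{i,(r)},\qquad
w^d_r(\bl)=\sum_{k=1}^K\lambda_k\big(1-|1+(d-1)\tau_k-r|\big)_+ .
\end{equation}
The rank weights $w^d(\bl)\in\R^d$ have the same sum as $\bl$, and $\|w^d(\bl)\|_1\le\|\bl\|_1$. I say that a degree $d$ \emph{separates the levels} if $d=K$ or $d\ge2K-1$. In that case no two levels load on the same rank, so
\begin{equation}\label{eq:sep}
\|w^d(\bl)\|_\infty\ge\tfrac12\|\bl\|_\infty .
\end{equation}
A vector $\bl$ is \emph{symmetric} if $\lambda_k=\lambda_{K+1-k}$ for all $k$. For such a vector, $\bl'\bq_i(-\by)=-\bl'\bq_i(\by)$.

Outcomes solve
\begin{equation}\label{eq:model}
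y_i=\bl'\bq_i(\by)+\alpha_i,\qquad \alpha_i=a_i+\varepsilon_i .
\end{equation}
I call $\alpha_i$ the type of agent $i$. The index $a_i$ collects the intercept or fixed effect and the own and contextual effects of the covariates $\bX$. The parameter space is $\Lambda=\{\bl:\|\bl\|_1\le\bar\lambda\}$, where $\bar\lambda\in(0,1)$ is fixed.

Quantiles are 1-Lipschitz in the sup norm, so \eqref{eq:model} has a unique solution \citep[Proposition 3.1]{h25}. Given the network, types and outcomes are therefore in one-to-one correspondence. By the same contraction property, changing every type by at most $t$ changes every outcome by at most $t/(1-\bar\lambda)$.

\begin{assumption}[Exogeneity]\label{ass:exo}
Subnetworks are independent. For every $i$, $\E(\varepsilon_i\mid\bX,\bG)=0$ and $\E(e^{t\varepsilon_i}\mid\bX,\bG)\le e^{2t^2}$ for all $t\in\R$.
\end{assumption}

The conditional mean restriction is the one that justifies IV estimation. The tail bound fixes the unit of measurement and ensures that the negative results are not due to heavy tails.

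Throughout, $\bZ$ is a vector of independent standard normal variables, and $\Phi$ and $\phi$ are the standard normal distribution function and density. Total variation distance is denoted by $\TV$. The positive constants $c$ and $C$ may change from line to line, but never depend on $K$, the sample size, or the network.

\section{What Exogeneity Can Reveal}\label{sec:exo}

\subsection{The First Stage}

An exogenous instrument is any function of $(\bX,\bG)$. The Type I instruments of \citet{h25}, which are quantiles of friends' characteristics, are examples. Such instruments are related to the regressors only through $\E(\bq_i\mid\bX,\bG)$.

The difficulty is visible with few levels. Whether middle friends matter more than extreme friends is measured by a contrast such as $\bd=(-1,1,1,-1)'$, which is symmetric and sums to zero.

\begin{proposition}\label{prop:hump}
Fix the network and let $\bl=\mathbf 0$. Suppose that the $a_i$ are i.i.d.\ normal and that the $\varepsilon_i$ are i.i.d.\ normal and independent of $\bX$. Let $R^2=\mathrm{Var}(a_i)/\mathrm{Var}(y_i)$. If $\bd$ is symmetric and sums to zero, then $\bd'\bq_i$ has mean zero and
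$$\mathrm{Var}\big(\E(\bd'\bq_i\mid\bX)\big)\le (R^2)^3\,\mathrm{Var}(\bd'\bq_i).$$
\end{proposition}

In this setting, covariates that explain 10\% of the variance of outcomes also explain 10\% of the variance of the peer average. They explain at most 0.1\% of the variance of the contrast.

Finer contrasts are exponentially harder to predict. Call a level \emph{central} if $\tau_k\in[1/4,3/4]$. There are at least $K/2-1$ central levels. For an integer $p\ge10$, let $\mathcal H_p$ be the set of $\bd\in\R^K$ that vanish outside the central levels and satisfy
\begin{equation}\label{eq:H}
\sum_{r=1}^d w^d_r(\bd)\,r^j=0\quad\text{for } j=0,\dots,p-1\text{ and every positive degree } d \text{ in } \bG.
\end{equation}
This is a subspace of dimension at least $K/2-1-Jp$. Its elements sum to zero.

\begin{proposition}\label{prop:first}
For every $M>0$ there are $c$ and $C$ such that, for every network, every $\bd\in\mathcal H_p$, and every $\bmm\in\R^n$ with $\max_j m_j-\min_j m_j\le2M$,
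$$\max_i\big|\E\,\bd'\bq_i(\bmm+\bZ)\big|\le C\,\|\bd\|_1\,(\log n)\,e^{-cp}.$$
\end{proposition}

One can take $p$ of order $K/J$. With no peer effects, standard normal errors, and a bounded index, some contrast of the quantile regressors thus has an exponentially small covariance with all exogenous instruments of unit variance. The contrast does not depend on the covariates.

\subsection{A Limit for All Estimators}

The next theorem extends this weakness to nonzero peer effects and to procedures other than IV. It holds the covariates and the network fixed and treats the index as known, which can only help the researcher.

\begin{theorem}\label{thm:main}
For every $M>0$ there is a constant $C$, depending only on $M$ and $\bar\lambda$, with the following property. Take any network, any $K$, and any index with $\max_i|a_i|\le M$, and set $p=\lceil C\log n\rceil$. There are distributions $P_{\bl}$ of $\by$, one for each $\bl\in\Lambda$, such that:
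\begin{enumerate}[label=(\alph*),nosep]
\item Under $P_{\bl}$, model \eqref{eq:model} holds with parameter $\bl$, and Assumption \ref{ass:exo} is satisfied. The errors of two agents are independent unless the agents are linked or have a common friend.
\item Suppose that $\bl$ is symmetric or that all agents have the same degree. Then, for every $\bd\in\mathcal H_p$ with $\bl+\bd\in\Lambda$,
$$\TV(P_{\bl},P_{\bl+\bd})\le1/n.$$
\end{enumerate}
\end{theorem}

When all agents have the same degree, the conclusion holds at every parameter value. In this family of distributions, the sample is then sensitive to only $O(\log n)$ linear combinations of the central effects. The degree may separate the levels, so the result does not come from redundant regressors.

\begin{corollary}\label{cor:risk}
In the setting of Theorem \ref{thm:main}, there are $c$ and $C$, depending only on $M$ and $\bar\lambda$, such that the following holds for every estimator $\hat\bl$ whenever $K\ge CJ\log n$. Suprema are over the parameter and over error distributions satisfying Assumption \ref{ass:exo}.
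\begin{enumerate}[label=(\alph*),nosep]
\item Over $\Lambda$, $\ \sup\E\|\hat\bl-\bl\|_1\ge\bar\lambda(1-2/n)$.
\item Over the profiles with $0\le\lambda_k\le2\bar\lambda/K$ and $\sum_k\lambda_k=\bar\lambda$,
$$\sup\E\|\hat\bl-\bl\|_1\ge\frac{\bar\lambda}{8}
\qquad\text{and}\qquad
\sup\E\max_k\Big|\sum_{l\le k}(\hat\lambda_l-\lambda_l)\Big|\ge\frac{c}{J\log n}.$$
\end{enumerate}
\end{corollary}

The estimator $\hat\bl=\mathbf 0$ has error at most $\bar\lambda$, so part (a) says that the data are of almost no use in the worst case. Part (b) shows that sign restrictions do not remove the problem. Even the cumulative effect of the friends below each quantile is learned no faster than logarithmically.

The factor $J$ is due to interpolation. If $K-1$ divides $d-1$, each level falls on an integer rank, and the restrictions \eqref{eq:H} for that degree follow from $\sum_k\delta_k\tau_k^j=0$. All such degrees can therefore be counted as one. The factor is also absent from the saturated model of \citet{hhs}, in which each degree has its own rank effects. To see this, set the effects of all degrees other than $d$ to zero, which amounts to taking $J=1$ and $K=d$. On any network, part (a) then applies to the effects of each degree $d\ge C\log n$.

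Theorem \ref{thm:main} also limits specification tests. Under $P_{\mathbf 0}$, there are no peer effects and the errors are i.i.d.\ normal. Every choice of levels is then correct. The Type II instruments of \citet{h25}, which are the characteristics of the friends at given outcome ranks, are also uncorrelated with the agent's own error. Yet every test rejects with the same probability, up to $1/n$, under $P_{\mathbf 0}$ and under $P_{\bd}$ with $\bd\in\mathcal H_p$ and $\|\bd\|_1=\bar\lambda$. Neither an encompassing test nor a test of instrument validity can detect these large omitted effects.

\subsection{Sharpness}

Consider the following \emph{benchmark design}. Each subnetwork is a copy of an arbitrary network on $N$ agents in which everyone has $K$ friends. The index is $a_i=x_i$, where the observed covariates $x_i$ are i.i.d.\ standard normal. Let $S^*$ be the smallest number of subnetworks for which some estimator satisfies
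$$\Pr\big(\|\hat\bl-\bl\|_1<\bar\lambda/2\big)\ge3/4$$
for all $\bl\in\Lambda$ and all error distributions allowed by Assumption \ref{ass:exo}.

\begin{proposition}\label{prop:sharp}
There are $c$, $C$, and $K_0$, depending only on $\bar\lambda$, such that in the benchmark design with $K\ge K_0$,
$$e^{cK}/N\le S^*\le e^{CN\log N}.$$
The upper bound is achieved by an IV estimator that is consistent as $S\to\infty$.
\end{proposition}

The effects are thus identified in this design, with no rank condition assumed. If $N$ is at most a fixed multiple of $K$, the largest $K$ that $S$ subnetworks can support lies between $c\log S/\log\log S$ and $C\log S$.

\section{Estimation with Independent Errors}\label{sec:ind}

Friends' errors do move each quantile separately. This variation is hard to use, because the errors are unobserved and friends' outcomes respond to the agent's own error. A randomly assigned covariate solves the problem, since it passes through the network in the same way as the error.

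\begin{assumption}[Independence]\label{ass:ind}\hfill
\begin{enumerate}[label=\Alph*.,ref=\Alph*,nosep]
\item There are $S\ge2$ i.i.d.\ subnetworks, each with $N$ agents. The expected share of agents whose degree separates the levels is $\rho>0$.
\item The index is $a_i=\beta_0+\beta x_i$ with $\beta>0$. The $x_i$ are i.i.d.\ with finite positive variance, and the $\varepsilon_i$ are i.i.d. The covariates, the errors, and the network are mutually independent.
\item\label{ass:dens} The errors have density $e^{-V}$, where $V$ is twice continuously differentiable and $V''$ is positive and bounded.
\end{enumerate}
\end{assumption}

The covariate may be a binary treatment, and the errors may be normal or logistic, for example. The researcher does not know $\beta_0$, $\beta$, or $V$. Apart from the condition on degrees, the pattern of links is unrestricted.

\subsection{A Reverse Regression}

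Given the network, conditioning on all outcomes is the same as conditioning on all types. The pairs $(x_i,\alpha_i)$ are independent across agents. Hence, with $g(t)=\E(x_i\mid\alpha_i=t)$,
\begin{equation}\label{eq:reverse}
\E(x_i\mid\by,\bG)=g\big(y_i-\bl'\bq_i(\by)\big).
\end{equation}
This is a single-index regression with no endogenous regressor. Appendix \ref{app:ind} shows that $g$ is increasing.

Define the implied type $\alpha_i(\bel)=y_i-\bel'\bq_i(\by)$, and add a subscript $s$ for the subnetwork. Let $\hat\bl$ maximize over $\bel\in\Lambda$ the rank criterion
\begin{equation}\label{eq:Q}
\hat Q(\bel)=\frac{1}{S(S-1)N^2}\sum_{s\ne s'}\sum_{i,j=1}^N x_{s,i}\,\one\{\alpha_{s,i}(\bel)>\alpha_{s',j}(\bel)\}.
\end{equation}
The estimator picks the peer effects under which the covariate is most strongly associated with the ranking of the implied types.

\begin{theorem}\label{thm:rank}
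Under Assumption \ref{ass:ind}, for every $\bl\in\Lambda$,
$$\E\|\hat\bl-\bl\|_\infty^2\le\frac{CN^2}{\rho}\sqrt{\frac KS},$$
where $C$ depends only on $\bar\lambda$, $\beta_0$, $\beta$, and the distributions of $x_i$ and $\varepsilon_i$.
\end{theorem}

In the benchmark design with such errors, $CK^5N^4$ subnetworks deliver the accuracy that requires at least $e^{cK}/N$ subnetworks under exogeneity alone. The main step of the proof bounds the curvature of the population criterion from below, uniformly over networks. It does so by slightly widening one gap in the ordered list of outcomes, which leaves every ranking in the subnetwork unchanged.

\subsection{The Normal Case}

The criterion \eqref{eq:Q} is not concave, and I do not claim that the rate in Theorem \ref{thm:rank} is optimal. Under normality, $g$ is linear. This gives a closed-form estimator that converges at the parametric rate and allows fixed effects.

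\begin{proposition}\label{prop:ols}
Let $\bl\in\Lambda$ and $a_{s,i}=\mu_s+\beta x_{s,i}$ with $\beta\ne0$. Suppose that all $x_{s,i}\sim\mathcal N(0,1)$ and $\varepsilon_{s,i}\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of one another, of the fixed effects $\mu_s$, and of the network. Put $b=\beta/(\beta^2+\sigma^2)$.
\begin{enumerate}[label=(\alph*),nosep]
\item On every network,
\begin{equation}\label{eq:ols}
x_{s,i}=-b\mu_s+b\,y_{s,i}-b\,\bl'\bq_{s,i}+\eta_{s,i},
\end{equation}
where the $\eta_{s,i}$ are i.i.d.\ centered normal and independent of all outcomes, fixed effects, and links.
\item Suppose also that part A of Assumption \ref{ass:ind} holds with $N\ge4$, that $\E\mu_s^2<\infty$, and that nobody is named by more than $N/2$ agents. Estimate \eqref{eq:ols} by OLS with subnetwork dummies, and let $\tilde\bl$ be minus the coefficients on $\bq_{s,i}$ divided by the coefficient on $y_{s,i}$. As $S\to\infty$, each $\sqrt n(\tilde\lambda_k-\lambda_k)$ is asymptotically centered normal with variance at most $CN^2/\rho$, where $C$ depends only on $\beta$ and $\sigma$.
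\end{enumerate}
\end{proposition}

Equation \eqref{eq:ols} is a classical normal regression, and a linear restriction on $\bl$ is a linear restriction on its coefficients. Whenever the usual $F$ statistic is defined, it therefore gives an exact test, for instance of the hypothesis that some levels can be dropped.

These gains rest on an assumption that cannot be fully checked. Under the distributions $P_{\bd}$ of Theorem \ref{thm:main}, with $\bd\in\mathcal H_p$, the sample looks as if the errors were i.i.d.\ normal and peer effects were absent.

\section{Conclusion}\label{sec:conc}

Quantile peer effect models can describe influence in fine detail, but exogenous covariates reveal little of that detail. With a bounded index, mean independence supports at most logarithmically many equally spaced levels per distinct degree. A test that finds no need for further levels is thus compatible with large omitted effects. With i.i.d.\ errors and a randomly assigned covariate, reversing the regression makes the sample requirement polynomial. It remains open whether such a guarantee extends to a covariate with contextual effects, and how much of the factor $J$ is needed.

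\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{The First Stage}\label{app:first}

\paragraph{Proof of Proposition \ref{prop:hump}}
Assume $d_i\ge1$, and view $h=\bd'\bq_i$ as a function of the friends' outcomes, which are i.i.d.\ normal. It is unchanged when a constant is added to all of them, so I may take them centered. Since $\bd$ is symmetric, $h$ is odd, and its Hermite components of even degree vanish. In particular, $\E h=0$.

Moreover, $h$ depends only on deviations from the friends' average, so it is independent of that average. As $h$ is invariant under permutations, it is uncorrelated with each friend's outcome. Its Hermite expansion therefore starts at degree three or higher. By Mehler's formula, conditioning on the index maps the components of different degrees to orthogonal variables and multiplies the variance of the component of degree $j$ by $(R^2)^j$. \qed

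\medskip
The other results of Section \ref{sec:exo} use the following lemma.

\begin{lemma}\label{lem:smooth}
For every $M>0$ there are $c$ and $C$ with the following property. Let $1\le p\le d$, and let $\bmm\in\R^d$ have at least $15d/16$ coordinates in $[-M,M]$. Let $w\in\R^d$ vanish outside $d/8\le r\le7d/8$ and satisfy $\sum_r w_rr^j=0$ for $j=0,\dots,p-1$. Then the order statistics of $\mathbf Y=\bmm+\bZ$ satisfy
$$\Big|\E\sum_{r=1}^d w_rY_{(r)}\Big|\le C\,\|w\|_1\big(\log(2d)+\|\bmm\|_\infty\big)e^{-cp}.$$
\end{lemma}

\begin{proof}
Take $\|w\|_1=1$, and let $W(r)=\sum_{l>r}w_l$ for $r=0,\dots,d$. Since $w$ sums to zero, $W$ vanishes outside $[d/8,7d/8]$. Also $|W|\le1$. Let $\nu(t)$ be the number of coordinates of $\mathbf Y$ that are at most $t$. Summation by parts gives
$$\sum_r w_rY_{(r)}=\sum_{r=1}^{d-1}W(r)\big(Y_{(r+1)}-Y_{(r)}\big)=\int_{\R}W(\nu(t))\,dt .$$
It remains to bound $\int h$, where $h(t)=\E W(\nu(t))$.

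\medskip\noindent\underline{Step 1}: Localization.
For $t\le-M-2$, we have $\E\nu(t)\le d/16+d\,\Phi(-2)<0.086\,d$. Hoeffding's inequality gives $\Pr(\nu(t)\ge d/8)\le e^{-d/400}$. Markov's inequality bounds the same probability by $8\Phi(\|\bmm\|_\infty-|t|)$. For $t\ge M+2$, both bounds hold for $\Pr(d-\nu(t)\ge d/8)$. Their geometric mean gives
$$\int_{|t|\ge M+2}|h(t)|\,dt\le C(1+\|\bmm\|_\infty)e^{-d/800}.$$
Let $T=M+4$, and define the entire function
$$\chi(z)=\sqrt{\frac p{2\pi}}\int_{-M-3}^{M+3}e^{-p(z-u)^2/2}\,du .$$
On the real line, $0\le\chi\le1$. We have $1-\chi(t)\le e^{-p/2}$ for $|t|\le M+2$, and $\chi(\pm T)\le e^{-p/2}$. For real $t$ and $s$, we have $|\chi(t+\im s)|\le e^{ps^2/2}\chi(t)$. Since $p\le d$,
\begin{equation}\label{eq:loc}
\Big|\int_{\R}h-\int_{-T}^T\chi h\Big|\le C(1+\|\bmm\|_\infty)e^{-cp}.
\end{equation}

\medskip\noindent\underline{Step 2}: Low frequencies.
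Let $\hat W(\theta)=\sum_rW(r)e^{-\im r\theta}$, and define $\hat w$ likewise. The count $\nu(t)$ is a sum of independent Bernoulli variables, so Fourier inversion yields
\begin{equation}\label{eq:four}
\int_{-T}^T\chi h=\frac1{2\pi}\int_{-\pi}^{\pi}\hat W(\theta)I(\theta)\,d\theta,
\end{equation}
where
$$I(\theta)=\int_{-T}^T\chi(t)\prod_{j=1}^d\big[1+(e^{\im\theta}-1)\Phi(t-m_j)\big]\,dt .$$
Clearly $|I(\theta)|\le2T$. From $w_r=W(r-1)-W(r)$, we get $\hat w=(e^{-\im\theta}-1)\hat W$. The vanishing moments and Taylor's formula give $|\hat w(\theta)|\le(d|\theta|)^p/p!$. Hence
\begin{equation}\label{eq:What}
|\hat W(\theta)|\le\frac{\pi}{2|\theta|}\min\big\{1,\,(ed|\theta|/p)^p\big\}.
\end{equation}
With $\theta_0=p/(e^2d)$, the frequencies $|\theta|\le\theta_0$ contribute at most $Ce^{-p}$ to \eqref{eq:four}.

\medskip\noindent\underline{Step 3}: High frequencies.
Let $\theta_0\le\theta\le\pi$ and $\zeta=e^{\im\theta}-1$. The derivative $\phi'$ is bounded on the strip $|\mathrm{Im}\,z|\le1$. Thus $\Phi(u+\im s)=\Phi(u)+\im s\phi(u)+O(s^2)$, uniformly over real $u$ and $s\in[0,1]$. For $A=1+\zeta\Phi(u)$, direct calculation gives
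$$|A|^2=1-2\Phi(u)\Phi(-u)(1-\cos\theta),\qquad \mathrm{Re}(\im\zeta\bar A)=-\sin\theta .$$
Since $|\zeta|\le\theta$, there is an absolute constant $C_0$ such that
$$|1+\zeta\Phi(u+\im s)|^2\le1-2\Phi(u)\Phi(-u)(1-\cos\theta)-2s\phi(u)\sin\theta+C_0s^2\theta .$$
Both subtracted terms are nonnegative. If $|u|\le T+M$, their sum is at least $c_1s\theta$ for some $c_1>0$ depending only on $M$, because $(1-\cos\theta+\sin\theta)/\theta$ is bounded away from zero on $(0,\pi]$. For $|t|\le T$, this applies to at least $15d/16$ of the values $u=t-m_j$. Therefore, for $s$ below a constant depending only on $M$,
$$\prod_{j=1}^d|1+\zeta\Phi(t+\im s-m_j)|\le e^{-c_1ds\theta/4}\le e^{-c_1ps/(4e^2)} .$$
It follows that there are $s_0\in(0,1]$ and $c_2>0$, depending only on $M$, such that the integrand of $I(\theta)$ has modulus at most $\chi(t)e^{-c_2ps}$ at $t+\im s$, for $|t|\le T$ and $0\le s\le s_0$.

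Apply Cauchy's theorem to this rectangle. The top side contributes at most $2Te^{-c_2s_0p}$, and each vertical side at most $e^{-p/2}$. Hence $|I(\theta)|\le Ce^{-cp}$, and the same holds at $-\theta$ by conjugation. By \eqref{eq:What}, the frequencies $|\theta|\ge\theta_0$ contribute at most $C\log(\pi/\theta_0)e^{-cp}\le C\log(2d)e^{-cp}$ to \eqref{eq:four}. Together with \eqref{eq:loc} and Step 2, this proves the lemma.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:first}}
Consider an agent of degree $d\ge1$. If $d\le p$, the Vandermonde system \eqref{eq:H} forces $w^d(\bd)=0$. Suppose that $d>p\ge10$. Central levels load only on ranks with $(d-1)/4<r<2+3(d-1)/4$, and these lie in $[d/8,7d/8]$. Since $w^d(\bd)$ sums to zero, I may subtract a constant from $\bmm$ so that $\|\bmm\|_\infty\le M$. Lemma \ref{lem:smooth} now gives the result. \qed

\section{Bounds under Exogeneity}\label{app:exo}

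\paragraph{Proof of Theorem \ref{thm:main}}
For $\bl\in\Lambda$, define $\Psi_{\bl}:\R^n\to\R^n$ by
$$\Psi_{\bl}(\bmm)_i=a_i+\E\,\bl'\bq_i(\bmm+\bZ).$$
This is a contraction of modulus $\bar\lambda$ in the sup norm. Let $\bmm_{\bl}$ be its fixed point, and let $P_{\bl}$ be the distribution of $\by=\bmm_{\bl}+\bZ$. Then $\by$ solves \eqref{eq:model} with
$$\varepsilon_i=Z_i-\big[\bl'\bq_i(\bmm_{\bl}+\bZ)-\E\,\bl'\bq_i(\bmm_{\bl}+\bZ)\big].$$
This error has mean zero and is a 2-Lipschitz function of $\bZ$. A centered $L$-Lipschitz function $f$ of $\bZ$ satisfies $\E e^{tf}\le e^{L^2t^2/2}$ \citep[Theorem 5.5]{blm}, which gives the tail bound. The error depends on $\bZ$ only through $Z_i$ and the coordinates of $i$'s friends. This proves (a).

For (b), I first bound the range of $\bmm_{\bl}$. If $\bl$ is symmetric, then $\E\,\bl'\bq_i(\bZ)=0$, so the fixed point with a zero index is $\mathbf 0$. If all agents have the same degree, then $\E\,\bl'\bq_i(\bZ)$ has a common value $\gamma$, and the fixed point with a zero index is $\gamma(1-\sum_k\lambda_k)^{-1}\one$. In both cases, $\bmm_{\bl}$ is within $M/(1-\bar\lambda)$ of a constant vector.

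Next, the contraction property gives
\begin{equation}\label{eq:mdiff}
\|\bmm_{\bl+\bd}-\bmm_{\bl}\|_\infty
\le\frac{\|\Psi_{\bl+\bd}(\bmm_{\bl})-\bmm_{\bl}\|_\infty}{1-\bar\lambda}
=\frac{\max_i|\E\,\bd'\bq_i(\bmm_{\bl}+\bZ)|}{1-\bar\lambda}.
\end{equation}
The total variation distance between two normal distributions with identity covariance is at most the Euclidean distance between their means. Since $\|\bd\|_1\le2$, Proposition \ref{prop:first} yields $\TV(P_{\bl},P_{\bl+\bd})\le C\sqrt n(\log n)e^{-cp}$. This is at most $1/n$ when $p\ge10$ is a large enough multiple of $\log n$. \qed

\paragraph{Proof of Corollary \ref{cor:risk}}
Let $p$ be as in Theorem \ref{thm:main}, and choose $C$ so that $K/4\ge Jp+1$. Then $\dim\mathcal H_p\ge K/4$, and there are at least $K/4$ central levels.

Suppose that $\bl^0$ is symmetric, $\bd\in\mathcal H_p$, and $\bl^0\pm\bd\in\Lambda$. Then $\TV(P_{\bl^0+\bd},P_{\bl^0-\bd})\le2/n$. For any norm, the triangle inequality shows that the expected errors of $\hat\bl$ at these two parameters sum to at least $2\|\bd\|(1-2/n)$. One of them is thus at least $\|\bd\|(1-2/n)\ge\|\bd\|/2$. Part (a) follows by taking $\bl^0=\mathbf 0$ and $\|\bd\|_1=\bar\lambda$.

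For (b), take $\bl^0=(\bar\lambda/K)\one$. If $\bd$ lies in the polytope $\{\bd\in\mathcal H_p:\|\bd\|_\infty\le\bar\lambda/K\}$, then both $\bl^0\pm\bd$ satisfy the stated restrictions. A vertex of this polytope has at least $\dim\mathcal H_p$ coordinates of modulus $\bar\lambda/K$, so $\|\bd\|_1\ge\bar\lambda/4$. This gives the first bound.

For the second, split the central levels into $Jp+1$ consecutive blocks, each of size at least $K/[8(Jp+1)]$. Since \eqref{eq:H} has $Jp$ equations, some nonzero $\bd\in\mathcal H_p$ is constant on each block. Scale it so that $\|\bd\|_\infty=\bar\lambda/K$. Its sum over some block has modulus at least $\bar\lambda/[8(Jp+1)]$, and some partial sum $\sum_{l\le k}\delta_l$ has at least half that modulus. \qed

\paragraph{Proof of Proposition \ref{prop:sharp}}
\underline{Lower bound}. For $K\ge40$, take $p=\lfloor K/4\rfloor$ and $\bd\in\mathcal H_p$ with $\|\bd\|_1=\bar\lambda$. Conditional on the covariates $\bx$, generate outcomes from $P_{\mathbf 0}$ or $P_{\bd}$ as constructed above. Both models satisfy Assumption \ref{ass:exo}, and $\bmm_{\mathbf 0}=\bx$.

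Call $\bx$ regular if $\|\bx\|_\infty\le K$ and no agent has more than $K/16$ friends with $|x_j|>2$. Since $\Pr(|x_j|>2)<0.046$, Hoeffding's inequality and a union bound show that $\bx$ fails to be regular with probability at most $Cne^{-cK}$. For regular $\bx$, Lemma \ref{lem:smooth} with $M=2$ and \eqref{eq:mdiff} give $\TV(P_{\mathbf 0},P_{\bd})\le C\sqrt n\,Ke^{-cK}$.

Hence, if $K$ is large and $n=NS\le e^{c'K}$ for a small enough $c'>0$, the two distributions of $(\bx,\by)$ are at distance less than $1/2$. The events $\{\|\hat\bl\|_1<\bar\lambda/2\}$ and $\{\|\hat\bl-\bd\|_1<\bar\lambda/2\}$ are disjoint, so they cannot have probability at least $3/4$ under the respective models.

\medskip\noindent\underline{Upper bound}. Let $T=C_1\sqrt{\log N}$, with $C_1\ge1$ chosen below. The instruments are the indicators of the half-open unit cubes $B$ of the integer grid that meet $[-2T,2T]^N$. There are at most $(4T+2)^N$ of them. Using only agent 1 of each subnetwork, define
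$$\hat\psi_B(\bel)=\frac1S\sum_s\one\{\bx_s\in B\}\,(y_{s,1}-x_{s,1}-\bel'\bq_{s,1}),$$
and let the estimator minimize $\max_B|\hat\psi_B(\bel)|$ over $\Lambda$. With $\bu=\bl-\bel$, the mean of $\hat\psi_B(\bel)$ is
$$\psi_B(\bel)=\frac1S\sum_s\E\big[\one\{\bx_s\in B\}\,\bu'\bq_{s,1}\big].$$

Let $U_k=\sum_{l\ge k}u_l$, and let $k^*$ maximize $|U_k|$, so that $\|\bu\|_1\le2K|U_{k^*}|$. Let $\by^*$ equal $T$ on some set of $K-k^*+1$ friends of agent 1, and zero elsewhere. The types that generate $\by^*$ lie in $[-2T,2T]^N$. Let $B$ be the cube containing them. If $\bx_s\in B$, then
$$\Delta:=\|\by_s-\by^*\|_\infty\le\frac{1+\max_i|\varepsilon_{s,i}|}{1-\bar\lambda}.$$
By the tail bound, $\E(\Delta\mid\bx_s)\le C\sqrt{\log N}$ on this event. Choose $C_1$ so that this is at most $T/14$.

Write $q_1\le\dots\le q_K$ for the entries of $\bq_{s,1}$, and set $q_0=0$. Then $\bu'\bq_{s,1}=\sum_kU_k(q_k-q_{k-1})$. Each $q_k$ is within $\Delta$ of $T\one\{k\ge k^*\}$. The increment at $k^*$ is therefore within $2\Delta$ of $T$. By telescoping, the absolute values of the other increments sum to at most $5\Delta$. Thus $|\bu'\bq_{s,1}-TU_{k^*}|\le7\Delta|U_{k^*}|$, and
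$$|\psi_B(\bel)|\ge\tfrac12T|U_{k^*}|\Pr(\bx_s\in B)\ge e^{-CN\log N}\|\bl-\bel\|_1,$$
because $\Pr(\bx_s\in B)\ge\phi(2T+1)^N$.

Finally, $\hat\psi_B$ is affine in $\bel$. Each of its $K+1$ coefficients is an average of $S$ independent variables with second moments at most $CN$. Therefore
$$\E\max_B\sup_{\bel\in\Lambda}|\hat\psi_B(\bel)-\psi_B(\bel)|\le C(4T+2)^NK\sqrt{N/S}.$$
Since $\psi_B(\bl)=0$, the value of $\max_B|\psi_B|$ at the estimator is at most twice this maximal deviation. The expected $\ell_1$ error is thus at most $e^{CN\log N}/\sqrt S$, and Markov's inequality completes the proof. \qed

\section{Bounds under Independence}\label{app:ind}

Fix a network on $N$ agents. A \emph{chamber} is the set of vectors $\by\in\R^N$ with a given strict ordering of the coordinates. All quantiles are linear on the closure of a chamber. An \emph{upper set} of a chamber consists of its $j$ highest agents, for some $0\le j\le N$. Successive upper sets differ by one agent, so every linear form $D$ satisfies
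\begin{equation}\label{eq:upper}
\max_{A\text{ upper set}}|D(\one_A)|\ge\tfrac12\max_j|D(\one_{\{j\}})| .
\end{equation}
An \emph{ordered shift} is a map $\by\mapsto\by^+=\by+\bv/N$, where $\bv$ depends only on the chamber of $\by$ and satisfies $v_j\le v_l$ whenever $y_j<y_l$. It translates each chamber into itself.

\begin{lemma}\label{lem:shift}
Let $\bl\in\Lambda$. Suppose that the errors are i.i.d., are independent of the index, and satisfy part \ref{ass:dens} of Assumption \ref{ass:ind}. There is an event $\mathcal E$ of probability at least $0.9$ such that, for every ordered shift with $\|\bv\|_\infty\le H$ and every measurable $h\ge0$,
$$\E\,h(\by)\ge c\,\E\big[\big(h(\by)+h(\by^+)\big)\one_{\mathcal E}\big],$$
where $c$ depends only on $H$ and $V$.
\end{lemma}

\begin{proof}
Condition on the index $\mathbf a$. On a chamber, $\boldsymbol\varepsilon=(\mathbf I-\mathbf A)\by-\mathbf a$ for a matrix $\mathbf A$ whose absolute row sums are at most $\bar\lambda$. Types and outcomes are in one-to-one correspondence, and ties have probability zero. Hence $\by$ has density $|\det(\mathbf I-\mathbf A)|\prod_je^{-V(\varepsilon_j)}$ on the chamber.

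The shift leaves $\mathbf A$ unchanged and moves each $\varepsilon_j$ by at most $2H/N$. It lowers the log density by at most
$$\frac{2H}N\sum_j|V'(\varepsilon_j)|+2H^2\sup V''.$$
The error density is unimodal, so $\E|V'(\varepsilon_1)|=2\max e^{-V}<\infty$. Let $\mathcal E$ be the event that $N^{-1}\sum_j|V'(\varepsilon_j)|\le10\,\E|V'(\varepsilon_1)|$. By Markov's inequality, it has probability at least $0.9$. On $\mathcal E$, the density at $\by$ is at most $C$ times the density at $\by^+$. Changing variables in each chamber gives $\E[h(\by^+)\one_{\mathcal E}]\le C\,\E h(\by)$. The lemma follows with $c=1/(1+C)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:rank}}
\underline{Step 1}: The link function.
The error density and its derivative are bounded, because $(V')^2\le2(\sup V'')(V-\min V)$. By dominated convergence, the type $\alpha_i$ has a positive continuous density, and $g$ is continuously differentiable with
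$$g'(t)=\mathrm{Cov}\big(x_i,\,-V'(t-\beta_0-\beta x_i)\mid\alpha_i=t\big).$$
The second argument is strictly increasing in $x_i$, and the conditional distribution of $x_i$ is nondegenerate. Hence $g'>0$.

Let $F$ be the distribution function of $\alpha_i$, and put $\Gamma(u)=\int_{1/2}^ug(F^{-1}(t))\,dt$. Then $\Gamma$ is bounded on $(0,1)$, and $\Gamma''$ is positive and continuous. Let $H=1+2/(1-\bar\lambda)$. Choose a compact interval $B$ with $\Pr(\alpha_i\in B)\ge1/2$, and let $B^+$ be its closed $2H$-neighborhood. Then
\begin{equation}\label{eq:breg}
\Gamma(u')-\Gamma(u)-\Gamma'(u)(u'-u)\ge c\,(u'-u)^2\,\one\{u\in F(B^+)\}
\end{equation}
for all $u,u'\in(0,1)$. Indeed, if $u\in F(B^+)$, the first half of the segment from $u$ to $u'$ lies in a fixed compact subset of $(0,1)$, on which $\Gamma''$ is bounded away from zero.

\medskip\noindent\underline{Step 2}: The population criterion.
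Let $\iota$ be a uniformly drawn agent of one subnetwork, and let $F_{\bel}$ be the distribution function of $\alpha_\iota(\bel)$. It is continuous, because $\by$ has a density and $\alpha_i(\bel)$ equals $y_i$ minus a function of the other outcomes. Thus $U_{\bel}=F_{\bel}(\alpha_\iota(\bel))$ is uniform on $(0,1)$, as is $U=U_{\bl}=F(\alpha_\iota)$.

By \eqref{eq:reverse}, $Q(\bel):=\E\hat Q(\bel)=\E[x_\iota U_{\bel}]=\E[\Gamma'(U)U_{\bel}]$. Since $\E\Gamma(U_{\bel})=\E\Gamma(U)$, inequality \eqref{eq:breg} gives
\begin{equation}\label{eq:gap}
Q(\bl)-Q(\bel)=\E\big[\Gamma(U_{\bel})-\Gamma(U)-\Gamma'(U)(U_{\bel}-U)\big]\ge\frac cN\sum_i\E\,h_i(\by),
\end{equation}
where $h_i(\by)=\big[F_{\bel}(\alpha_i(\bel))-F(\alpha_i(\bl))\big]^2\,\one\{\alpha_i(\bl)\in B^+\}$.

\medskip\noindent\underline{Step 3}: Curvature.
Condition on the network, and take an agent $i$ whose degree $d$ separates the levels. Let $\kappa=(1-\sum_k\lambda_k)/(1-\sum_k\ell_k)$. On each chamber, $D=\alpha_i(\bl)-\kappa\,\alpha_i(\bel)$ is a linear form in $\by$ with $D(\one)=0$. Its coefficient on $y_i$ is $1-\kappa$, and its coefficients on the friends' outcomes are $-w^d(\bl-\kappa\bel)$. Note that
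$$w^d(\bl-\bel)=w^d(\bl-\kappa\bel)-(1-\kappa)w^d(\bel),\qquad\|w^d(\bel)\|_\infty\le1 .$$
By \eqref{eq:sep}, some coefficient of $D$ therefore has modulus at least $\|\bl-\bel\|_\infty/4$. By \eqref{eq:upper}, some upper set $A$ has $|D(\one_A)|\ge\|\bl-\bel\|_\infty/8$.

On this chamber, take $\bv=\one_A-t\one$, where $t$ is chosen so that the linear form $\alpha_i(\bel)$ vanishes at $\bv$. Then $|t|\le2/(1-\bar\lambda)$, so these vectors define an ordered shift with $\|\bv\|_\infty\le H$. The shift leaves $\alpha_i(\bel)$ unchanged. It moves $\alpha_i(\bl)$ by $D(\one_A)/N$, whose modulus is at least $\|\bl-\bel\|_\infty/(8N)$ and at most $2H$. Since $F'$ is bounded away from zero on $B^+$,
$$h_i(\by)+h_i(\by^+)\ge c\,\|\bl-\bel\|_\infty^2/N^2\quad\text{whenever }\alpha_i(\bl)\in B .$$
The event $\mathcal E\cap\{\alpha_i\in B\}$ has probability at least $0.4$. Lemma \ref{lem:shift} and \eqref{eq:gap} now give
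\begin{equation}\label{eq:margin}
Q(\bl)-Q(\bel)\ge c\rho\,\|\bl-\bel\|_\infty^2/N^2\quad\text{for all }\bel\in\Lambda .
\end{equation}

\medskip\noindent\underline{Step 4}: Sampling error.
The criterion $\hat Q$ is an average over $(i,j)$ of $U$-statistics of order two, with kernels
$$x_{s,i}\,\one\{y_{s,i}-y_{s',j}>\bel'(\bq_{s,i}-\bq_{s',j})\}.$$
Each is in turn an average, over orderings of the subnetworks, of means of $\lfloor S/2\rfloor$ i.i.d.\ terms. The indicators are those of half-spaces, a class of VC dimension at most $K+1$.

For a fixed function $x$ multiplied by indicators from a class of VC dimension $v$, the expected uniform deviation of a mean of $m$ i.i.d.\ terms is at most $C(v\,\E x^2/m)^{1/2}$ \citep[Theorems 2.6.4 and 2.14.1]{vw}. By Jensen's inequality, $\E\sup_{\bel}|\hat Q(\bel)-Q(\bel)|\le C\sqrt{K/S}$. Since $Q(\bl)-Q(\hat\bl)\le2\sup_{\bel}|\hat Q(\bel)-Q(\bel)|$, the theorem follows from \eqref{eq:margin}. \qed

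\paragraph{Proof of Proposition \ref{prop:ols}}
Let $\eta_{s,i}=x_{s,i}-b(\beta x_{s,i}+\varepsilon_{s,i})$. This variable is jointly normal with, and uncorrelated with, $\beta x_{s,i}+\varepsilon_{s,i}$. The $\eta_{s,i}$ are therefore independent of all types, fixed effects, and links, and hence of the outcomes. Substituting $\beta x_{s,i}+\varepsilon_{s,i}=y_{s,i}-\bl'\bq_{s,i}-\mu_s$ proves (a).

For (b), let $\bxi_i=(y_i,\bq_i')'$, and let $\Omega$ be the expected within-subnetwork covariance matrix of these regressors. For $\bu\in\R^{K+1}$,
$$\bu'\Omega\bu=\frac1{2N^2}\sum_{i,j}\E(\bu'\bxi_i-\bu'\bxi_j)^2 .$$
Condition on the network, and take an agent $i$ whose degree separates the levels. By \eqref{eq:sep}, on each chamber there is an agent $l$, either $i$ or one of her friends, whose coefficient in $\bu'\bxi_i$ has modulus at least $\|\bu\|_\infty/2$. Call $j$ \emph{free} on this chamber if $j\ne l$ and $j$ does not name $l$. At least $N/2-1\ge N/4$ agents are free.

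If $j$ is free, $y_l$ does not enter $\bu'\bxi_j$. By \eqref{eq:upper}, the form $\bu'\bxi_i-\bu'\bxi_j$ then has modulus at least $\|\bu\|_\infty/4$ at $\one_A$ for some upper set $A$. For each $j$, apply Lemma \ref{lem:shift} to the square of this form, with $\bv=\one_A$ on the chambers where $j$ is free and $\bv=\mathbf 0$ on the others. This gives
$$\E(\bu'\bxi_i-\bu'\bxi_j)^2\ge c\,\frac{\|\bu\|_\infty^2}{N^2}\Pr(\mathcal E\cap\{j\text{ is free}\}).$$
The probabilities sum over $j$ to at least $0.9N/4$. Summing over $i$ and averaging over networks yields $\bu'\Omega\bu\ge c\rho\|\bu\|_\infty^2/N^2$. Thus $\Omega$ is invertible, and for every $\mathbf z$,
$$\mathbf z'\Omega^{-1}\mathbf z=\sup_{\bu\ne\mathbf 0}\frac{(\mathbf z'\bu)^2}{\bu'\Omega\bu}\le\frac{CN^2}{\rho}\|\mathbf z\|_1^2 .$$

By (a) and the law of large numbers, $\sqrt n$ times the error of the OLS slopes is asymptotically $\mathcal N(\mathbf 0,\mathrm{Var}(\eta_{s,i})\Omega^{-1})$, where $\mathrm{Var}(\eta_{s,i})\le1$. At the true slopes, the gradient of the ratio defining $\tilde\lambda_k$ has $\ell_1$ norm $(1+|\lambda_k|)/|b|\le2/|b|$. The delta method completes the proof. \qed

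\end{document}
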